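# Almost Compatible Menus Are Hard to Repair: A $(\log 1/\delta)^{-O(1/m)}$ Revenue Gap for Two Bidders and $m$ Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A menu-based auction lets each bidder choose from a menu determined by the other bids. It is strategy-proof (SP) provided that the choices never over-allocate an item. GemNet (Wang, Jiang, and Parkes, 2024) trains menus until over-allocation is rare and then repairs them. We show how little rarity guarantees in the worst case. Consider two independent additive bidders with item values in $[0,1]$, and any number of items $m$ above a large absolute constant. For every $\delta\in(0,1/2)$, we construct a finitely supported prior, correlated across items, and menus that over-allocate with probability at most $\delta$, yet out-earn every SP, individually rational auction by $m^{-O(1)}(\log 1/\delta)^{-O(1/m)}$. The number of items stays fixed as $\delta\to0$, and the bound applies to every repair, including those that change bundles. Consequently, for accuracies $\varepsilon$ below a fixed inverse polynomial in $m$, the penalty weight, sample size and description length needed to reach an $\varepsilon$-optimal SP auction can each be $2^{(1/\varepsilon)^{\Omega(m)}}$.

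## 1 Introduction

Myerson (1981) found the revenue-optimal auction for one item. No comparable description is available for several items and bidders, and *differentiable economics* searches for good auctions with neural networks instead (Dütting et al., 2024). Training enforces constraints on average, whereas an SP auction must satisfy them at every bid profile.

GemNet (Wang et al., 2024) builds incentives into its representation. Each bidder picks a favorite element of a menu that does not depend on its own bid. The remaining constraint is *menu compatibility*: the chosen bundles must fit within the supply. GemNet first makes incompatibility rare through a penalty, and then removes it by adjusting prices on a grid. In its experiments, menus with violation rates of at most $0.1\%$ or $0.5\%$ are passed to this second step.

This design raises a quantitative question. If menus are incompatible with probability $\delta$, how much revenue must their repair give up? A loss polynomial in $\delta$ would support the approach on every prior.

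**Our Contributions.** We show that no fixed power of $1/\log(1/\delta)$ bounds the loss, even with a constant that depends arbitrarily on the number of items. For two independent additive bidders, every $m\ge m_0$ and every $\delta\in(0,1/2)$, Theorem 5 gives a prior and menus with incompatibility rate at most $\delta$ such that

$$
\mathrm{Rev}\ \ge\ \mathrm{OPT}+m^{-C}\big(\log_2(1/\delta)\big)^{-C/m}.
$$

Here $C$ and $m_0$ are absolute constants, values lie in $[0,1]$, and OPT ranges over all randomized, individually rational SP auctions.

For $\varepsilon$ below a fixed inverse polynomial in $m$, a violation rate of $2^{-(1/\varepsilon)^{\Omega(m)}}$ can therefore still conceal a loss of $\varepsilon$. Corollary 6 derives bounds of the same order for penalty weights, expected regret, samples and description length. The last of these limits the expressiveness of GemNet itself. A grid with spacing polynomial in $\varepsilon$ has $(1/\varepsilon)^{O(m)}$ points. On some priors, the network and its table of price adjustments together need a number of bits that is exponential in a power of this quantity.

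The proof passes a constraint through successively rarer pairs of types. Each round multiplies $\log(1/\delta)$ by a constant, while multiplying the accumulated error by only $1+O(1/m)$. All rounds share the same $m$ items.

Our priors are finitely supported and correlated across items, and our constants are very large. The results concern worst-case guarantees and do not conflict with GemNet's performance on its benchmarks.

### 1.1 Additional related work

Approximate *Bayesian* incentive compatibility can be made exact at a revenue loss proportional to the square root of the violation (Daskalakis and Weinberg, 2012; Rubinstein and Weinberg, 2015; Cai et al., 2021). Wang et al. (2024) ask for a corresponding reduction from small expected regret to strategy-proofness. Corollary 6 limits the rate of any such reduction. Jiang et al. (2026) compute dual certificates showing that RegretNet can exceed the optimal SP revenue on standard instances. We study how slowly such an excess can vanish.

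Dughmi et al. (2014) prove sample and representation lower bounds exponential in $m$ for one buyer with correlated values. Gonczarowski and Weinberg (2021) and Brustle et al. (2020) learn approximately truthful multi-bidder auctions by discretizing the prior. Discretization leaves $(m/\varepsilon)^{O(m)}$ types even under arbitrary correlation across items. Our bounds show that exact strategy-proofness costs a further exponential, already for a fixed large number of items.

We use several familiar ideas. These are the convex characterization of incentives (Rochet, 1987), polynomial fingerprints for equality (see Kushilevitz and Nisan, 1997), and the view of a full allocation between two bidders as a public decision (as in Lavi et al., 2003). We also separate types by placing lotteries on a circular arc, as Hart and Nisan (2019) do.

## 2 Preliminaries

**Sealed-Bid Auction.** Two additive bidders have values $v_i\in[0,1]^m$, drawn independently from $F_i$. Write $F=F_1\times F_2$. An auction assigns bundles $g_i(v)\in[0,1]^m$ with $g_1+g_2\le\mathbf 1$, and payments $p_i(v)\ge0$. Bidder $i$ has utility $v_i\cdot g_i-p_i$. Throughout, an *SP auction* is one in which truthful bidding maximizes utility, and gives nonnegative utility, against every opposing bid. Let $\mathrm{OPT}(F)$ be the supremum of expected revenue over SP auctions.

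Adding two incentive constraints gives *weak monotonicity*:

$$
(v_i-v_i')\cdot\big(g_i(v_i,v_{-i})-g_i(v_i',v_{-i})\big)\ge0 .
$$

**Menu-Based Auction Design.** A menu system $B$ offers bidder $i$ a finite set $B_i(v_{-i})$ of bundles with nonnegative prices, including the empty bundle at price zero. It selects a utility-maximizing element for each $v_i$. Its revenue $\mathrm{Rev}(B;F)$ is the expected sum of the selected prices. Its *incompatibility rate* is the probability that the selected bundles over-allocate some item.

A system that never over-allocates is an SP auction (Hammond, 1979). Compatibility on the support of a finitely supported $F$ is enough to obtain one: offer only the empty bundle whenever the opposing bid lies outside its support.

## 3 The Relay Construction

Sec. 3.1 reduces our task to a problem with a public outcome and linear constraints. Secs. 3.2 and 3.3 define an instance of this problem, and Sec. 3.4 explains its design.

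### 3.1 Public Outcome Problems

A *public outcome problem* of dimension $D$ and size $N\ge D$ consists of the following.

- Finite sets of *states* $X_1,X_2\subset[-1,1]^D$, with distributions $\mu_1,\mu_2$.
- At most $N$ *inequalities* $c\cdot o\le c_0$ on an outcome $o\in[0,1]^D$, with $\|c\|_1\le N$ and $0\le c_0\le N$.
- A *tag* $t(x)\in\{0,\dots,N\}$ for each state, and a coordinate $j(t)$ for each $t\ge1$.

The *start condition* at a pair $(x,y)$ requires $o_{j(t)}\ge1$ if $t(x)=t(y)=t\ge1$.

A rule $o:X_1\times X_2\to[0,1]^D$ is *implementable* for bidder 1 if, for every $y$, some convex function has subgradient $o(x,y)$ at every $x\in X_1$. It is *nearly monotone* for bidder 1 if, for all $x,x',y$,

$$
(x-x')\cdot\big(o(x,y)-o(x',y)\big)\ge-\tfrac1N\,\mathbb 1[t(x)\ne t(x')]. \tag{1}
$$

The definitions for bidder 2 are symmetric.

**Definition 1 [Separation].** The problem is *$\delta$-separating* if it has both of the following properties.

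- **Completeness.** Some rule is implementable for both bidders and always meets the start condition. It satisfies all inequalities with probability at least $1-\delta$ under $\mu_1\times\mu_2$, and it only ever violates inequalities with $c\ge0$.
- **Soundness.** Let $o^i$ be nearly monotone for bidder $i$, and let $e_i:X_i\to\mathbb R_{\ge0}$. Suppose that at every pair $(x,y)$, the sum $e_1(x)+e_2(y)$ bounds $\|o^1-o^2\|_\infty$ and every violation by $o^1$ of an inequality or the start condition. Then $\mathbb E e_1+\mathbb E e_2\ge1/N$.

**Lemma 2 [Reduction to Auctions].** *A $\delta$-separating problem of dimension $D$, whose size $N$ exceeds an absolute constant, yields a finitely supported prior $F$ on $2D+20$ items and a menu system $B$ with incompatibility rate at most $\delta$ and*

$$
\mathrm{Rev}(B;F)\ge\mathrm{OPT}(F)+N^{-35}.
$$

Appendix A gives the proof. The gap does not depend on the number of states or on the distances between them.

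### 3.2 Labels and Scales

Fix $d=240$, an integer $H\ge2d$ and a number of rounds $L\ge1$. Let $\kappa=H/(H-d)$. Let $M_0$ be the least power of two with $M_0\ge2^{20}HL\kappa^L$, and define $\log_2M_{k+1}=\lfloor\frac54\log_2M_k\rfloor$. Then $M_k^{6/5}\le M_{k+1}\le M_k^{5/4}$. Set

$$
R_k=M_k^{-200},\qquad r_k=R_{k+1}M_k^{-3},\qquad u_k=R_kM_k .
$$

These definitions give

$$
R_{k+1}\le M_k^{-40}R_k,\qquad r_k\ge M_k^{-253},\qquad 8M_{k+1}r_{k+1}\le r_k,\qquad M_{k+30}\ge M_k^{237}. \tag{2}
$$

Name the elements of the field of order $M_k$ by $1,\dots,M_k$. A *stage-$k$ label* is a polynomial of degree less than $d$ over this field. Two distinct labels agree at fewer than $d$ of the points $1,\dots,H$.

A random *path* consists of a uniform stage-$L$ label $s_L$ and, for each round $k=1,\dots,L$, independent uniform variables

$$
h_k\in\{1,\dots,H\},\qquad n_{ik}\in\{0,\dots,I_{ik}-1\},\qquad\text{where } I_{1k}=M_k^{120},\quad I_{2k}=M_k^{60}.
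$$

The earlier labels are defined backwards. Put $a_k=s_k(h_k)$, and let $s_{k-1}$ be the image of $(n_{1k},n_{2k},h_k,a_k)$ under a fixed injection. One exists because $M_k^{182}\le M_{k-1}^{d}$.

Finally, set $W_{1k}=M_k^{62}$ and $W_{2k}=M_k^2$. The *phase* $w_{ik}\in\{1,\dots,W_{ik}-1\}$ injectively encodes $(n_{2k},h_k,a_k)$ for $i=1$, and $(h_k,a_k)$ for $i=2$.

### 3.3 States and Constraints

**One track.** A *track* has a coordinate $\phi$ and 30 *banks* of coordinates. Each bank contains

$$
\alpha_h,\ \beta_h,\ \gamma_h,\ \rho_{1h},\ \rho_{2h}\quad(1\le h\le H),\qquad \xi_1,\ \xi_2,\ \tau_1,\ \tau_2 .
$$

"Bank $k$" means bank $k\bmod30$. In every bank, the outcome must satisfy

$$
\phi\le\alpha_h\le\beta_h\le\gamma_h\quad(1\le h\le H),\qquad\quad \sum_h\gamma_h\le d+(H-d)\phi. \tag{3}
$$

A path gives bidder $i$ one point in each *layer* $\ell=0,\dots,2L$. The *stage* of this point is $\sigma=\lceil\ell/2\rceil$, and its label is $s_\sigma$. Its coordinates are zero except as follows.

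1. If $\sigma<L$, then in bank $\sigma+1$ the coordinate $\alpha_{h_{\sigma+1}}$ (for bidder 1) or $\beta_{h_{\sigma+1}}$ (for bidder 2) equals $-R_{\sigma+1}$.
2. If $\ell$ is odd, then $\gamma_{h_\sigma}=-r_\sigma$ in bank $\sigma$.
3. In bank $\sigma$, $\rho_{ih}=4r_\sigma s_\sigma(h)$ for every $h$.
4. In every bank, $\tau_i=2R_{\sigma+2}$.
5. In bank $b$,
$$
\xi_i=\sum_{1\le k\le L,\ k\equiv b\ (\mathrm{mod}\ 30)}u_k\big(n_{ik}W_{ik}+w_{ik}\,\mathbb 1[\ell<2k]\big).
$$

We call the integer multiplying $u_k$ the *$k$th digit*. Its term is less than $M_k^{-17}$. By (2), all later terms in the same bank sum to at most $u_k/4$. Thus a point determines its digits, its layer and its label.

**Three tracks.** The instance has three tracks on disjoint coordinates, and one further inequality:

$$
\phi^{(1)}+\phi^{(2)}+\phi^{(3)}\le2. \tag{4}
$$

To draw a state from $\mu_i$, draw an independent path for each track, and choose one track and one layer uniformly. Use that layer in the chosen track, and layer $2L$ in the other two.

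If the chosen layer is $0$, the tag encodes the chosen track and its label $s_0$, and $j(t)$ is that track's $\phi$. Otherwise the tag is $0$. The dimension is $D=450H+363$, and we take the size to be $N=M_0^{300}$.

### 3.4 Discussion

Think of an outcome coordinate equal to 1 as a signal. Monotonicity passes a signal to a state with a higher value for that coordinate, provided that the other values hardly change.

Each bidder moves twice in round $k$. The *lift*, from layer $2k-2$ to layer $2k-1$, raises one value by $R_k$. At this time the opponent's state determines the mover's $k$th digit, so the signal can be confined to a few positions $\xi_i$.

The *slide*, to layer $2k$, occurs once the opponent's state no longer depends on $n_{ik}$. An entire row of positions then carries the signal, and a much smaller rise $r_k$ passes it to an interleaved row. This change of scale makes room for longer labels in the next round.

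The last inequality of (3) passes the signal back to $\phi$ when all $H$ fingerprints agree, and discards partial agreements. It multiplies errors by $\kappa=1+O(1/H)$. Since partial agreements leave no trace in $\phi$, later rounds can reuse the same banks.

## 4 The Revenue Gap

We verify the two parts of Definition 1, and then choose $H$ and $L$.

**Theorem 3 [Completeness].** *The instance satisfies completeness with $\delta=M_L^{-d}$.*

*Proof.* (I) We define the rule on one track. For $1\le k\le L$, we use two terms.

- A point in layer $2k-3$, $2k-2$ or $2k-1$ has *$k$-code* $(n_{2k},h_k,a_k)$. This can be read from its $k$th digit.
- A stage-$k$ point *shows* the symbol $s_k(h)$ at $(k,h)$, for every $h$. A stage-$(k-1)$ point shows $a_k$ at $(k,h_k)$, and shows nothing at any other $(k,h)$.

At a pair $(x,y)$, set $\phi=1$ if the points have the same stage and label, and $\phi=0$ otherwise. When $\phi=1$, set every $\alpha_h,\beta_h,\gamma_h$ to 1. In addition, for every round $k$, set the following in bank $k$:

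- $\gamma_h=1$ if both points show the same symbol at $(k,h)$;
- $\beta_h=1$ if both have the same $k$-code and it has $h_k=h$;
- $\alpha_h=1$ if the condition for $\beta_h$ holds, $y$ has stage $k-1$, and both have the same $n_{1k}$.

All other values of these coordinates are 0. The coordinates $\xi,\rho,\tau$ are specified in (III). A fixed point of stage $\sigma$ takes part only in rounds $\sigma$ and $\sigma+1$, hence in at most one round per bank.

(II) We check the constraints. The start condition and $\phi\le\alpha_h\le\beta_h$ are immediate. Points with a common $k$-code both show $a_k$ at $(k,h_k)$, so $\beta_h\le\gamma_h$.

Suppose that $\phi=0$. If both points have stage $k$, their labels differ, so fewer than $d$ of the $\gamma_h$ in bank $k$ equal 1. If one has stage $k-1$, at most one does. This proves (3).

Inequality (4) fails only when $\phi=1$ on all three tracks. Some track was chosen by neither bidder, and there the labels $s_L$ are independent and uniform. They coincide with probability $M_L^{-d}$.

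(III) We prove implementability for bidder $i$. Fix the opponent's state. The convex function will be a sum of terms on disjoint sets of coordinates.

Consider a lift coordinate of bidder $i$ (an $\alpha_h$ for $i=1$, a $\beta_h$ for $i=2$), or a coordinate $\gamma_h$. Write $z\le0$ for a point's value in it. For a lift coordinate, call a point *selected* if it meets the corresponding condition in the list in (I). For $\gamma_h$, call it selected if it meets that condition and has stage $k$.

Every unselected point with outcome 1 has $z=0$. Indeed, if $\phi=1$ and $z<0$, then the common stage and label make the point selected. The only other unselected points with outcome 1 are stage-$(k-1)$ points showing the opponent's symbol. Their $\gamma_h$ values in bank $k$ are zero.

If no point is selected, the term $\max\{z,0\}$ therefore has the required subgradients. We use the same term for each coordinate that is zero throughout $X_i$. For the two remaining cases, we use a simple fact. A compactly supported piecewise linear function whose slope increases total at most 1 can be written as $V^+-V^-$, where $V^\pm$ are convex with slopes in $[0,1]$.

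*Lift coordinates.* The selected points are exactly the points of stage at least $k-1$ with one particular $k$th digit. They have $z\ge-R_k$. Their earlier digits in this bank have no phase, so by (2) these digits take at most

$$
\prod_{l\ge1,\ 30l<k}M_{k-30l}^{120}\le M_k^{120/236}\le M_k/4
$$

combinations of values. The selected positions $\xi_i$ thus lie in at most $M_k/4$ intervals of length $u_k/4$, which are more than $u_k$ apart. Every other point of stage at least $k-1$ is at distance at least $3u_k/4$ from these intervals.

Let $\psi$ equal $R_k$ on the intervals and fall linearly to zero within distance $u_k/2$. Its slope increases total at most $(M_k/4)\cdot2\cdot(2/M_k)=1$. Write $\psi=V^+-V^-$ and use the term

$$
\max\big\{z+V^+(\xi_i),\ V^-(\xi_i)+(\tau_i-R_k)_+\big\}.
$$

At stages at least $k-1$ we have $\tau_i\le R_k$. There the first branch attains the maximum at selected points, the second attains it at unselected points, and they tie at unselected points with $z=0$. At earlier stages we have $\tau_i\ge2R_k$, so the second branch attains the maximum, and the prescribed outcome is 0.

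Every point can therefore take a subgradient of the branch that matches its prescribed outcome. In each bank at most one lift coordinate has selected points, so no other term uses $\xi_i$ or $\tau_i$.

*Coordinates $\gamma_h$.* Suppose the opponent shows $a$ at $(k,h)$. Selected points have $\rho_{ih}=4r_ka$ and $z\ge-r_k$. By (2), every other point has $|\rho_{ih}-4r_ka|\ge2r_k$. Let $V^+-V^-$ be the tent of height $r_k$ and half-width $2r_k$ centered at $4r_ka$. The term $\max\{z+V^+(\rho_{ih}),V^-(\rho_{ih})\}$ works by the same comparison.

These subgradients define the outcome coordinates $\xi_i,\tau_i,\rho_{ih}$ in $[0,1]$. Those used by no term are set to zero. The other bidder's states vanish on all of these coordinates, so the two bidders' definitions are consistent. Summing over the three tracks completes the proof. ∎

**Theorem 4 [Soundness].** *The instance satisfies soundness.*

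*Proof.* Suppose that $o^1,o^2,e_1,e_2$ are as in Definition 1, but $\mathbb Ee_1+\mathbb Ee_2<1/N$. Draw one path per track, and use these same paths for both bidders. Fix a track. Let $x_\ell,y_\ell$ be the bidders' states with layer $\ell$ in this track and layer $2L$ in the others.

The distribution $\mu_i$ chooses each track and layer with probability at least $1/(9L)$. Hence, for all $\ell,\ell'$,

$$
\mathbb E[e_1(x_\ell)+e_2(y_{\ell'})]\le9L/N\le1/M_0. \tag{5}
$$

Each use of an inequality, and each switch between $o^1$ and $o^2$, thus costs at most $1/M_0$ in expectation.

(I) *A lift loses at most $6/M_0$.* In round $k$, it raises the mover's lift coordinate with index $h_k$ by $R_k$. The old fingerprint coordinates $\rho_{ih}$ change by at most $4Hr_{k-1}M_{k-1}\le4R_k/M_0$ in $\ell_1$ norm. All other changes total at most $66R_{k+1}\le R_k/M_0$. The tag changes only when $k=1$, and $1/N\le R_1/M_0$. Dividing (1) by $R_k$ shows that this coordinate of the mover's rule decreases by at most $6/M_0$.

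(II) *A slide loses at most $1/M_0$ in expectation.* Bidder 1 slides against $y_{2k-1}$, and bidder 2 slides against $x_{2k}$. In both cases the opponent's state does not depend on the mover's index $n_{ik}$. Condition on all other independent path variables.

Write $I=I_{ik}$, $\lambda=u_kW_{ik}$, $w=u_kw_{ik}\in(0,\lambda)$ and $r=r_k$. The mover's states now differ only in the coordinates $(\xi_i,\gamma_{h_k})$ of bank $k$. Up to translation, the states before and after the slide are

$$
P_n=(n\lambda+w,\,-r),\qquad Q_n=(n\lambda,\,0),\qquad 0\le n<I .
$$

All have tag 0. Let $(g,f)$ be the corresponding coordinates of $o^i$. By (1),

$$
r\big(f(Q_n)-f(P_n)\big)\ge w\big(g(Q_n)-g(P_n)\big),
$$

$$
r\big(f(Q_{n+1})-f(P_n)\big)\ge(\lambda-w)\big(g(P_n)-g(Q_{n+1})\big).
$$

Multiply the first inequality by $1-w/\lambda$ and the second by $w/\lambda$, and add. The terms $g(P_n)$ cancel, and the remaining right-hand sides telescope over $n=0,\dots,I-2$. Since $f,g\in[0,1]$,

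$$
\sum_nf(Q_n)\ge\sum_nf(P_n)-1-\lambda/r .
$$

By (2), $\lambda/r\le M_k^{116}$ for bidder 1 and $\lambda/r\le M_k^{56}$ for bidder 2. In both cases the average loss is at most $2M_k^{-4}\le1/M_0$.

(III) *We combine the rounds.* Let $A_k$ be the expected value of coordinate $\phi$ of $o^1(x_{2k},y_{2k})$. The start condition gives $A_0\ge1-1/M_0$. In bank $k$, with $h=h_k$, follow the chain

$$
\phi(x_{2k-2},y_{2k-2})\to\alpha_h(x_{2k-1},y_{2k-2})\to\beta_h(x_{2k-1},y_{2k-1})\to\gamma_h(x_{2k},y_{2k-1})\to\gamma_h(x_{2k},y_{2k}).
$$

Starting and ending in $o^1$, it uses two lifts, two slides, three inequalities and four switches of rule. The expectation of its last term is therefore at least $A_{k-1}-21/M_0$.

The pair $(x_{2k},y_{2k})$ does not depend on $h_k$. This expectation is thus also the expected average of all $H$ coordinates $\gamma_h$. The last inequality of (3) gives

$$
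1-A_k\le\kappa\,\big(1-A_{k-1}+22/M_0\big).
$$

Hence $1-A_L\le22(L+1)\kappa^L/M_0<1/10$. This holds on all three tracks, which share the same final pair of states. At that pair, the left side of (4) has expectation above $2.7$. By (4) and (5) it is at most $2+1/M_0$, a contradiction. ∎

**Theorem 5 [Cost of Exact Compatibility].** *There are absolute constants $C\ge1$ and $m_0$ with the following property. For every $m\ge m_0$ and $\delta\in(0,1/2)$, there are finitely supported distributions $F_1,F_2$ on $[0,1]^m$ and a menu system $B$, with incompatibility rate at most $\delta$ under $F=F_1\times F_2$, such that*

$$
\mathrm{Rev}(B;F)\ge\mathrm{OPT}(F)+m^{-C}\big(\log_2(1/\delta)\big)^{-C/m}.
$$

*Proof.* Take $H=\lfloor m/1000\rfloor$ and $L=\lceil\log_{6/5}\log_2(1/\delta)\rceil$. Then $M_L^{-d}\le2^{-(6/5)^L}\le\delta$. By Theorems 3 and 4, Lemma 2 applies when $m_0$ is large enough. It uses $900H+746\le m$ items, and we give any remaining items value zero.

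The gap is at least $N^{-35}=M_0^{-10500}$. Since $\kappa\le e^{480/H}$ and $L\le He^{L/H}$,

$$
M_0\le2^{21}H^2e^{481L/H}\le m^{O(1)}\big(\log_2(1/\delta)\big)^{O(1/m)}.\qquad∎
$$

## 5 Consequences for Learned Auctions

With exact choices and zero safety margin, the population version of GemNet's training objective is

$$
\mathrm{Rev}(B;F)-\Lambda\,\mathbb E\sum_j(g_{1j}+g_{2j}-1)_+ ,
$$

where $g_1,g_2$ are the selected bundles. A bidder's *expected ex post regret* is its expected gain from the best misreport at the realized profile.

**Corollary 6 [Penalties, Regret, Samples and Size].** *Consider two independent additive bidders with values in $[0,1]^m$, possibly correlated across items. Let $m$ be sufficiently large, let $0<\varepsilon\le m^{-3C}$, and define $T$ by $\log_2T=\frac1{10}(1/\varepsilon)^{m/(2C)}$.*

1. *For some prior and every $0\le\Lambda\le T$, any menu system within $\varepsilon$ of the best penalized objective loses more than $\varepsilon$ under every repair to an SP auction.*
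2. *For some prior, a feasible, individually rational auction has expected ex post regret at most $1/T$ and revenue above $\mathrm{OPT}+\varepsilon$.*
3. *Every algorithm that outputs an SP auction from at most $T$ samples has expected revenue below $\mathrm{OPT}-\varepsilon$ on some finitely supported prior.*
4. *No family of at most $2^T$ SP auctions contains an auction within $\varepsilon$ of optimal for every finitely supported prior.*

*Proof.* Apply Theorem 5 with $\delta=T^{-10}$ to obtain $F$ and $B$. The gap is at least $\varepsilon^{5/6}\ge10\varepsilon$. For large $m$ we also have $T\ge(m/\varepsilon)^3$.

(I) The penalty of $B$ is at most $Tm\delta\le\varepsilon$. Any system within $\varepsilon$ of the best objective thus has revenue at least $\mathrm{OPT}(F)+8\varepsilon$.

(II) Run $B$, but cancel all allocations and payments at incompatible profiles. This loses at most $2m\delta$ in revenue. A misreport can only produce an element of the bidder's menu, so regret is zero at compatible profiles. Elsewhere it is at most $m$, and $m\delta\le1/T$.

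(III) We use a standard subsampling argument, and allow up to $T^3$ samples. Let $\hat F_i$ be the empirical distribution of $K=\lceil T^4\rceil$ independent draws from $F_i$. With probability at least $1-K^2\delta$, the system $B$ is compatible on the support of $\hat F=\hat F_1\times\hat F_2$. Therefore

$$
\mathbb E\,\mathrm{OPT}(\hat F)\ge\mathrm{Rev}(B;F)-2mK^2\delta .
$$

Now run the algorithm on samples from $\hat F$. With probability at least $1-2T^3/K$, a test profile from $\hat F$ uses two draws that were never sampled. It is then distributed as $F$, independently of the algorithm's output. So the algorithm's expected revenue is at most $\mathrm{OPT}(F)+2mT^3/K$. Its expected shortfall is at least $9\varepsilon$ on average over $\hat F$, and hence for some $\hat F$.

(IV) Given such a family, select its best member on $\lfloor T^3\rfloor$ samples. By Hoeffding's inequality and a union bound, the expected shortfall is at most $\varepsilon+O(m/T)<9\varepsilon$. This contradicts (III). ∎

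Part 4 applies to any fixed encoding of GemNet's weights, grid and price adjustments, including adaptive grids. It holds even if the prior is known and training finds a global optimum.

## 6 Closing Remarks

A small incompatibility rate is, by itself, very weak evidence that the revenue of a menu system can be retained. For a fixed large number of items, the unavoidable loss can decay as slowly as $(\log1/\delta)^{-O(1/m)}$. A guarantee that is polynomial in $\delta$ must restrict the prior or the menus.

We have not proved a matching upper bound. Is the loss for fixed $m$ at most some negative power of $\log(1/\delta)$, and is $1/m$ the right order for its exponent? Our construction also does not cover small numbers of items, values that are independent across items, or unit-demand bidders.

## References

- J. Brustle, Y. Cai, and C. Daskalakis. 2020. Multi-item mechanisms without item-independence: Learnability via robustness. *EC*.
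- Y. Cai, A. Oikonomou, G. Velegkas, and M. Zhao. 2021. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*.
- C. Daskalakis and S. M. Weinberg. 2012. Symmetries and optimal multi-dimensional mechanism design. *EC*.
- S. Dughmi, L. Han, and N. Nisan. 2014. Sampling and representation complexity of revenue maximization. *WINE*.
- P. Dütting, Z. Feng, H. Narasimhan, D. C. Parkes, and S. S. Ravindranath. 2024. Optimal auctions through deep learning: Advances in differentiable economics. *Journal of the ACM*.
- Y. A. Gonczarowski and S. M. Weinberg. 2021. The sample complexity of up-to-ε multi-dimensional revenue maximization. *Journal of the ACM*.
- P. J. Hammond. 1979. Straightforward individual incentive compatibility in large economies. *Review of Economic Studies*.
- S. Hart and N. Nisan. 2019. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory*.
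- Y. Jiang, D. C. Parkes, and T. Wang. 2026. Duality for optimal multi-item, multi-bidder auction design: Revenue certificates through deep learning. arXiv:2606.10112.
- E. Kushilevitz and N. Nisan. 1997. *Communication Complexity*. Cambridge University Press.
- R. Lavi, A. Mu'alem, and N. Nisan. 2003. Towards a characterization of truthful combinatorial auctions. *FOCS*.
- R. B. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research*.
- J.-C. Rochet. 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*.
- A. Rubinstein and S. M. Weinberg. 2015. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *EC*.
- T. Wang, Y. Jiang, and D. C. Parkes. 2024. GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. *EC*. arXiv:2406.07428.

## A Proof of Lemma 2

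We add rare *probe* types, each of which earns a rent if any element of its menu violates a given constraint. Revenue then controls the worst violation within a menu, however rarely the offending element is chosen. Throughout, $N$ is large and

$$
\mu=N^{-8},\qquad\eta=N^{-20},\qquad\theta=N^{-22}.
$$

### A.1 Items and Types

**Tags.** Extend the outcome by two *tag blocks* $\omega_1,\omega_2\in[0,1]^2$. Let $q_0=0$ and $q_t=(\cos(t/N),\sin(t/N))$ for $1\le t\le N$. Distinct tags satisfy $q_t\cdot q_{t'}\le1-1/(3N^2)$. For each $t\ge1$, add the inequalities

$$
q_t\cdot\omega_1\le1,\qquad q_t\cdot\omega_2\le1,\qquad q_t\cdot(\omega_1+\omega_2)-\frac{o_{j(t)}}{3N^2}\le2-\frac1{3N^2}. \tag{6}
$$

They hold whenever each $\omega_i$ is the vector of bidder $i$'s tag and the start condition is met.

**Items.** Each of the $D+4$ coordinates has two *common items*, one *owned* by each bidder. The *encoding* of an outcome $o$ gives each bidder its own $j$th item with probability $o_j$, and the other $j$th item with probability $1-o_j$. Each bidder also has one *gift* and five *badges*, which the opponent values at zero. This makes $2D+20$ items.

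**Tests.** A *test* is a condition $a\cdot g\ge1$ on a bidder's bundle of common items, with $a\ge0$ and $\|a\|_1\le3$. Write $g_j$ and $\bar g_j$ for its shares of its own and the other $j$th item. Each bidder has the tests $g_j+\bar g_j\ge1$. For each inequality $c\cdot o\le c_0$, including (6), it also has the test

$$
\frac1{4N}\sum_j\big(c_j^-g_j+c_j^+\bar g_j\big)+\Big(1+\frac{c_0-\sum_jc_j^+}{4N}\Big)(g_1+\bar g_1)\ge1 ,
$$

where $c_j^\pm$ are the positive and negative parts of $c_j$. On the encoding of $o$, the left side equals $1+(c_0-c\cdot o)/(4N)$.

**Types.** A common item is worth 3 plus an *offset*. Unlisted offsets and badge values are zero. Bidder $i$ has the following types.

- A *working type* for each $x\in X_i$, with probability $\mu\cdot\mu_i(x)$. Its offsets are $\eta(x-\mathbf 1)$ on its own items for the original $D$ coordinates, and $\theta q_{t(x)}$ on its own items for $\omega_i$. Its gift value is 3.
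- A *test probe* for each test $a$, with offset $-a$.
- Four *spread probes*. For each of $i$'s own two items for $\omega_{-i}$, one probe has offset $+1$ on that item and one has offset $-1$.
- An *idle type*, with the remaining probability. Its offset is $-2\eta$ on its own items for the original coordinates. Its gift value is 2 and its tag is 0.

Every probe has probability $\eta$ and gift value 3, and values one badge at 10. The test probes share a badge, and each spread probe has its own. There are at most $6N$ probes. We call the idle and working types *regular*.

Our revenue benchmark is

$$
R^*=6(D+4)+\sum_i\mathbb E[G_i]-2\mu-8\eta .
$$

Here $G_i$ is the sum of $i$'s gift and badge values, plus 1 if $i$ is a probe with a positive offset, plus $\theta$ if $i$ is a working type with a nonzero tag.

### A.2 The Almost Compatible Menus

**Against a regular opponent.** A regular type receives its gift and the encoding of an outcome. The tag blocks hold the vectors of the two tags. The original coordinates follow the rule given by completeness if both bidders are working, and are zero otherwise. If this outcome violates an inequality, each bidder also receives the whole of the opponent's items for the original coordinates.

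All these bundles pass all tests. Indeed, additional items never hurt a test. A violated inequality has $c\ge0$, so the enlarged bundle gives its test a left side of at least $1+c_0/(4N)$.

Charge 3 per unit of common items, 2 for the gift, and $\theta$ if the bidder's tag is nonzero. When both bidders are working, let $U$ be the implementing convex function, normalized to have minimum zero on $X_i$. Then $0\le U\le2D$ on $X_i$. Charge type $x$ an additional $\eta\big((x-\mathbf 1)\cdot o-U(x)\big)$.

The subgradient inequality and $q_t\cdot q_{t'}\le1$ show that a working type weakly prefers its element to every other working element. Its utility is at least 1, which is what the idle element offers it. The idle type gets zero from its own element. It gets no more from a working element, because its offsets are coordinatewise at most those of a working type that minimizes $U$.

For each badge, add one element containing the badge, the gift, and the item with positive offset if there is one. All probes with this badge value the element equally. Price it so that their utility equals the largest utility that any of them obtains from a regular or empty element. This utility is at most $4\eta D$ for the test probes. It totals at most $2+8\eta D$ for each pair of spread probes. Types that do not value the badge get negative utility from this element.

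**Against a probe.** Offer each badge at price zero. Also offer one element containing the gift and every common item on which the opponent's offset is not positive, priced at the idle type's value. Regular types choose this element, and probes choose their badges.

**Revenue.** Over-allocation occurs only when both bidders are working and the rule violates an inequality. Its probability is at most $\delta$.

Revenue is welfare minus utilities. It falls short of $R^*$ by $O(\eta D)$ on profiles with two working types or exactly one probe (averaging over each pair of spread probes). It falls short by $O(D)$ on profiles with two probes, and by nothing otherwise. Thus

$$
\mathrm{Rev}(B;F)\ge R^*-O\big(\mu^2\eta D+N\eta^2D+N^2\eta^2D\big)\ge R^*-O(N^{-35}). \tag{7}
$$

### A.3 The Revenue of SP Auctions

Fix an SP auction. For bidder $i$ facing type $w$, define three quantities:

- $s_i(w)$ is the probability that the idle type does not receive its gift;
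- $V_i(w)\ge0$ is the largest amount by which a regular type's bundle fails a test;
- $S_i(w)$ is the sum, over the two items used by $i$'s spread probes, of the largest minus the smallest share received by a regular type.

(I) *Decoding.* At a regular profile $(v_1,v_2)$, let $\nu=V_1(v_2)+V_2(v_1)$. Let $o^i$ list bidder $i$'s shares of its own items. Feasibility and the tests $g_j+\bar g_j\ge1$ give $\|o^1-o^2\|_\infty\le\nu$. They also place both bundles within $2\nu$, coordinatewise, of the encoding of $o^1$. The remaining tests then show that $o^1$ satisfies every inequality, including (6), up to $28N\nu$.

For a working type with tag $t\ge1$, let $Q_i$ be the inner product of $q_t$ with its shares of its own items for $\omega_i$. Set $Q_i=1$ for all other types. Then $Q_i\le1+32N\nu$ at regular profiles, and $Q_i\le2$ always.

(II) *Utilities.* A working type can report the idle type, so its utility is at least $1-s_i(w)$. A probe with offset $b$ can report any regular type. If that type receives bundle $g$, the probe obtains at least $1+b\cdot g-s_i(w)-2\theta$. The utilities of the probes therefore sum to at least

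$$
4+V_i(w)+S_i(w)-5\big(s_i(w)+2\theta\big).
$$

Dropping all negative offsets, welfare is at most $6(D+4)+\sum_i\big(G_i+\theta(Q_i-1)\big)$, less $2s_i(w)$ for each idle bidder. The idle type has probability at least $1/2$, so this last loss outweighs the terms $s_i(w)$ in the utility bounds. The auction's revenue thus satisfies

$$
R^*-\mathrm{Rev}\ge\sum_i\Big(\theta\,\mathbb E[1-Q_i]+\eta\,\mathbb E[V_i+S_i]\Big)-20\eta\theta .
$$

The bounds on $Q_i$, together with $64N\theta\le\eta/2$, now give

$$
R^*-\mathrm{Rev}+O(N^{-41})\ge\sum_i\Big(\theta\,\mathbb E(1-Q_i)_++\frac\eta2\,\mathbb E[V_i+S_i]\Big). \tag{8}
$$

(III) *Applying soundness.* Suppose that $\mathrm{Rev}\ge R^*-N^{-34}$. Let $\Gamma_i(x)$ be the value of $(1-Q_i)_+$ when working type $x$ faces the idle type. By (8),

$$
\mathbb E_{\mu_i}\Gamma_i=O(N^{-4}),\qquad \mathbb E_{\mu_{-i}}[V_i+S_i]=O(N^{-6}),\qquad V_i(\mathrm{idle})=O(N^{-14}).
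$$

Restrict $o^i$ to working pairs and the original coordinates. It is nearly monotone for bidder $i$, by weak monotonicity and $2\theta/\eta\le1/N$. Step (I) bounds $\|o^1-o^2\|_\infty$ and the violations of the inequalities.

It remains to check the start condition. Suppose that $t(x)=t(y)=t\ge1$. Between the profiles $(x,\mathrm{idle})$ and $(x,y)$, bidder 2's shares of its own items for $\omega_1$ change by at most $S_2(x)$. Applying (I) at both profiles shows that the block $\omega_1$ of $o^1(x,y)$ satisfies

$$
q_t\cdot\omega_1\ge1-\Gamma_1(x)-O\big(S_2(x)+V_2(x)+V_1(y)+V_1(\mathrm{idle})\big).
$$

The symmetric bound holds for $\omega_2$. By the last inequality of (6), the violation of the start condition is at most $3N^2$ times the sum of these two deficits and $28N\nu$.

All errors are therefore bounded by $e_1(x)+e_2(y)$, where

$$
e_1(x)=O\Big(N^2\,\Gamma_1(x)+N^3\big(V_2(x)+S_2(x)+V_1(\mathrm{idle})\big)\Big)
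$$

and $e_2$ is symmetric. Their expectations sum to $O(N^{-2})<1/N$, which contradicts soundness.

Hence $\mathrm{OPT}(F)\le R^*-N^{-34}$. Combine this with (7), and divide all values and prices by 10 so that values lie in $[0,1]$. For large $N$, the remaining gap is at least $N^{-35}$. ∎
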